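# A Randomized FPTAS for Restricted Shortest Path with Fewer Cost Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricted Shortest Path (RSP) asks for a cheapest $s$-$t$ path that arrives by a deadline. The scaling algorithms for RSP keep about $n/\varepsilon$ cost levels at each of the $n$ nodes, and they work even when delays are arbitrary first-in-first-out functions of time. We show that far fewer levels suffice if they are drawn at random. For acyclic graphs with $m$ edges and fixed $\varepsilon$, we obtain a $(1+\varepsilon)$-approximation that meets the deadline exactly in time $mn/2^{\Omega(\lg^{1/3}n/(\lg\lg n)^2)}$. For ratio $n^a$, with $0<a\le1$ fixed, the time is $mn^{1-\Omega(a^{2/3}/\lg^2(2/a))}$. Deterministic algorithms that learn the delays only by evaluating them need $\Omega(mn)$ and $\Omega(mn^{1-a})$ evaluations on multigraphs. For fixed $\varepsilon$, no choice of levels made without looking at the delays can save a polynomial factor.

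**Key words:** Approximation algorithm, randomized algorithm, dynamic programming.

## 1 Introduction

We study the Restricted Shortest Path problem (RSP) with time-dependent delays. The input is an acyclic directed graph $G$ with $n$ nodes and $m$ edges. Parallel edges are allowed, and we assume $n-1\le m\le n^{O(1)}$. An edge $e$ has a cost $c_e\ge0$ and an *arrival function* $f_e$: a path that enters $e$ at time $\tau$ leaves it at time $f_e(\tau)\ge\tau$. We require only that $f_e$ is nondecreasing and can be evaluated in unit time. An $s$-$t$ path is *feasible* if, starting at time 0, it arrives by a given time $D$. Let $OPT$ be the least cost of a feasible path, which we assume exists. A $(1+\varepsilon)$-approximation is a feasible path of cost at most $(1+\varepsilon)OPT$.

The classical problem is the case $f_e(\tau)=\tau+d_e$. General arrival functions also describe congested links, timetables and, if the value $\infty$ is allowed, time windows.

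Ergun, Sinha and Zhang [4] gave an $O(mn/\varepsilon)$ time FPTAS for acyclic graphs, building on [5, 7, 9]. Their approximate test unfolds $G$ into a graph $H$ with one copy of each node for each of $n/\delta$ cost levels. Every cheap path of $G$ appears in $H$, and every path of $H$ is cheap up to a factor $1+\delta$. Their key observation is that $H$ keeps shrinking when $\delta$ grows beyond 1. Since $H$ is built without looking at the delays, the method applies to arbitrary arrival functions.

In this note we ask how small $H$ can be. An algorithm needs only one optimal path to appear in $H$, so it is enough that each cheap path appears with probability $1/2$. We prove the following.

- For fixed $\varepsilon$, random levels give a $(1+\varepsilon)$-approximation, with high probability, in time $mn/2^{\Omega(\lg^{1/3}n/(\lg\lg n)^2)}$. For ratio $n^a$ the time is $mn^{1-\Omega(a^{2/3}/\lg^2(2/a))}$. In simple graphs with $m\le n^{2-\Omega(1)}$, the factor $m$ can be replaced by $n$ (Theorem 8).
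- Randomness is necessary. With only evaluation access to the $f_e$, a deterministic algorithm needs $\Omega(mn/(1+\varepsilon))$ evaluations on multigraphs (Theorem 9). For ratio $n^a$ with $a$ small, the gap is therefore polynomial.
- For a constant ratio, a random $H$ chosen independently of the delays saves a factor of at most $2^{O(\lg^{4/5}n\,(\lg\lg n)^2)}$ in the worst case (Theorem 10).

For a constant ratio, the smallest random $H$ thus has $n^2/2^{(\lg n)^{\Theta(1)}}$ nodes in the worst case. Our constants are large, and the improvements are asymptotic.

The algorithms of [6, 10] handle cycles but do not go below $mn$. Ashvinkumar, Bernstein and Karczmarz [2] obtain $\tilde O(n^2/\varepsilon)$ time on simple acyclic graphs with one criterion exact, where $\tilde O$ hides powers of $\lg n$. Their recurrence also applies to arrival functions, and we know of no earlier $o(n^2)$ bound in that setting, even for sparse graphs. Ashvinkumar [1] obtains near-linear time on all directed graphs, but needs constant delays and may exceed $D$ by a factor $1+\varepsilon$.

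The closest technique is that of Mao and Rubinstein [8], who approximate edit distance and longest common subsequence in time $n^2/2^{\lg^{\Omega(1)}n}$. We borrow their idea that a sequence is nearly uniform at most scales, so that a constant factor can be saved at each of several random scales. They straighten a path in an alignment grid and estimate its length by sampling. Here there is no grid, and no edge can be skipped, because the deadline is exact. We thin out the cost axis instead.

## 2 A Solution for Given Levels

A *ladder* of length $\ell$ is a sequence $A=(A_1,\dots,A_\ell)$ of nonempty discrete sets of reals, each invariant under translation by 1. We call the indices *stages* and the elements of $A_i$ *levels*. For $x\in\mathbb R_{\ge0}^\ell$ write $|x|=\sum_i x_i$. The *run* of $x$ from $y_0$ is given by
$$y_i=\min\{y\in A_i: y\ge y_{i-1}+x_i\},$$
and the *rise* of $x$ is $R_A(x)=\sup_{y_0}(y_\ell-y_0)$. We often use the following fact, which is immediate by induction.

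($*$) If $y'_0\ge y_0$, and $y'_i\in A_i$ and $y'_i\ge y'_{i-1}+x_i$ for all $i\ge1$, then $y_i\le y'_i$ for all $i$.

A random ladder has *widths* $w_i$ if always $|A_i\cap[0,1)|\le w_i$. It has *stretch* $\alpha\ge1$ if
$$\mathbf E\,R_A(x)\le\alpha|x|+1\qquad\text{for every fixed }x.$$
Multiplying all levels by $\lambda>0$ gives a scaled ladder $\lambda A$, for which $\mathbf E\,R_{\lambda A}(x)\le\alpha|x|+\lambda$.

Number the nodes $1,\dots,n$ in topological order, and let $\mathrm{low}(i)$ be the largest power of two dividing $i$. To an edge $e=ij$ we assign the stage $p(e)\in(i,j]$ that maximizes $\mathrm{low}$, so that $\mathrm{low}(p(e))>(j-i)/2$. The procedure in Figure 1 stores (level, time) labels at the nodes. There $g_i(y)$ denotes the earliest time among the labels of $i$ with level at most $y$.

```
LADDER-TEST(V, δ, A)
COMMENT: if OPT ≤ V, looks for a path of cost at most OPT + δV

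1  set λ = δV/4 and give s the label (0, 0)
2  for i = 1, ..., n and each edge e = ij
3      for each y in λA_p(e) with 0 ≤ y ≤ (1+δ)V
4          if g_i(y − c_e) is finite, give j the label (y, f_e(g_i(y − c_e)))
5  among the labels of t with time ≤ D, if any, take one of
   lowest level and output its path
```
Figure 1: A test procedure with arbitrary levels.

**Lemma 1** *Let $A$ have length at least $n$, stretch $1+\delta/4$ and widths $w_i$. Given $A$, LADDER-TEST takes $\tilde O((1+1/\delta)\sum_e w_{p(e)})$ time and outputs only feasible paths. If $OPT\le V$, then with probability at least $1/2$ it outputs a path of cost at most $OPT+\delta V$.*

**Proof:** Edge $e$ creates $O((1+1/\delta)w_{p(e)})$ labels. Once the labels of $i$ are sorted and their prefix minima are known, we evaluate $g_i$ by binary search. By induction, a label $(y,\tau)$ comes from a path of cost at most $y$ that arrives at time $\tau$.

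Fix an optimal path $P$. Put $x_{p(e)}=c_e$ for $e\in P$, and $x_i=0$ elsewhere. The stages $p(e)$ increase along $P$, so $|x|=OPT$. Let $(y_i)$ be the run of $x$ on $\lambda A$ from 0. The excess $y_\ell-OPT$ is nonnegative and has mean at most $\delta V/2$. By Markov's inequality it is at most $\delta V$ with probability at least $1/2$.

In that case, by induction along $P$ and monotonicity of the $f_e$, the head of each $e\in P$ receives a label of level $y_{p(e)}$ whose time is no later than that of $P$. □

## 3 The Approximation Algorithm and Its Analysis

By Lemma 1, we need a ladder with stretch close to 1 and widths far below its length. We proceed as follows.

**Step 1.** Find a lower bound $LB$ with $LB\le OPT\le n\,LB$.

**Step 2.** Starting from a short ladder, repeatedly lengthen it while halving the ratio of width to length.

**Step 3.** Run the test for $V=LB,2LB,4LB,\dots$ and keep the cheapest path found.

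### 3.1 Earlier Roundings

We begin with three known ideas, restated in our terms. Step 1 is due to Lorenz and Raz [7].

**Lemma 2** *A value $LB$ with $LB\le OPT\le n\,LB$, and a feasible path of cost at most $n\,LB$, can be found in $O(m\lg n)$ time.*

**Proof:** Let $LB$ be the least $c$ such that the edges of cost at most $c$ contain a feasible path. Find it by binary search, computing earliest arrival times in topological order. □

The rounding of [4, 5, 9] corresponds to the ladder $A_i=\frac1\ell\mathbb Z$, which has stretch 1 and width $\ell$. The next variant uses the idea of [2] that long edges need fewer levels.

**Lemma 3** *If $\ell$ is a power of two, there is a ladder of length $\ell$ with stretch 1 and widths $w_i=(1+\lg\ell)\,\ell/\mathrm{low}(i)$.*

**Proof:** Take $A_i=\frac1{w_i}\mathbb Z$. The total rounding is at most $\sum_i1/w_i\le1$. □

The coarse test of [4] lets small costs pass uncounted. It corresponds to a very thin ladder with large stretch.

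**Lemma 4** *For every $B\ge1$ there is a ladder of length $B$ with stretch $B+1$ and width 2.*

**Proof:** Take $A_i=\frac i{2B}+\frac12\mathbb Z$. In stage 1 the run gains at most $x_1+\frac12$. In a later stage it gains at most $\frac1{2B}$ if $x_i\le\frac1{2B}$, and at most $x_i+\frac12\le(B+1)x_i$ otherwise. □

### 3.2 Thinning the Ladder

Consider a block of consecutive stages. If the path spends heavily in the block, it can afford coarse levels. If it spends lightly, then at a random scale it spends at a nearly constant rate. Fine levels are then needed only near a few lines of each slope. A thin auxiliary ladder places these lines and absorbs the deviations from the constant rate.

We first make "nearly constant" precise, using a standard energy argument. Compare the tree total deviation of [8].

Let $z$ be a nonnegative vector with $b=B^N$ entries. Given $j\in\{1,\dots,N\}$, cut the indices into *pieces* of $L=B^{j-1}$ consecutive indices, and group them into *blocks* of $B$ consecutive pieces. Write $\bar z(Q)$ for the average of $z$ over $Q$. For $h\ge1$ let
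$$\mathrm{Dev}_j(z)=\sum_{\text{blocks }Q:\ \bar z(Q)\le h}\ \ \sum_{\text{pieces }P\subset Q}L\,\big(\bar z(P)-\bar z(Q)-1\big)_+ .$$

**Lemma 5** $\sum_{j=1}^N\mathrm{Dev}_j(z)\le4h|z|$.

**Proof:** Let $\psi(v)=v^2$ on $[0,2h]$ and $\psi(v)=4hv-4h^2$ beyond. Then $\psi$ is convex and $0\le\psi(v)\le4hv$. Let $\Psi_j=\sum_Q|Q|\,\psi(\bar z(Q))$, summed over the partition into intervals of length $B^j$. For a piece $P$ in a block $Q$ put $d=\bar z(P)-\bar z(Q)$. These differences sum to zero in each block, so
$$\Psi_{j-1}-\Psi_j=\sum_P L\,\big[\psi(\bar z(Q)+d)-\psi(\bar z(Q))-\psi'(\bar z(Q))\,d\big].$$
Each bracket is nonnegative and convex in $d$. If $\bar z(Q)\le h$, it equals $d^2$ for $0\le d\le1$, and is therefore at least $(d-1)_+$. Hence $\mathrm{Dev}_j(z)\le\Psi_{j-1}-\Psi_j$. The sum telescopes to at most $\Psi_0\le4h|z|$. □

From now on $1/\theta$ is a positive integer and $h=128/\theta$. We call a random ladder $X$ a *guide* for $\theta$ if its length $B\ge8$ is a power of two and its widths are at most $B/(192h^2)$. Figure 2 shows how a guide is used.

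```
THIN(A, X, θ)
COMMENT: A has length ℓ; the guide X has length B and stretch β

1  set N = ⌈56hβ/θ⌉ and b = B^N; cut bℓ stages into b cells of ℓ stages
2  draw j uniformly from {1, ..., N} and set L = B^(j−1)
3  group the cells into pieces of L cells and blocks of B pieces
4  draw X, and for each cell c draw copies F^c and C^c of A,
   all independently
5  for q = 1, ..., B
6      set Y_q = union over r = 1, ..., h+1 of (BL·X_q + rL(q−1))
7      set W_q = Y_q + [0, 2hL]
8  to stage i of a cell c in the q-th piece of its block
   assign the levels (F^c_i ∩ W_q) ∪ 32·C^c_i
9  divide all levels by 8b
```
Figure 2: Halving the ratio of width to length.

**Lemma 6** *If $A$ has stretch $\alpha$ and widths $w_i$, then THIN returns a ladder of length $b\ell$ with stretch $(1+\theta)\alpha$ and width $bw_i/2$ at the $i$th stage of each cell.*

**Proof:** We work with the levels before Line 9. They are invariant under translation by $8b$, which is a multiple of both $BL$ and 32.

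*Width.* One period contains at most $8b(h+1)/(192h^2L)$ points of $Y_q$. Each of them contributes at most $(2hL+1)w_i$ points of $F^c_i$. Since $(h+1)(2hL+1)\le6h^2L$, the total is at most $bw_i/4$. The set $32C^c_i$ contributes at most another $bw_i/4$.

*Stretch.* Fix $x$. We must bound its expected rise by $(1+\theta)\alpha|x|+8b$. Let $x^c$ be the part of $x$ in cell $c$, and define:

- $\mu_c=\alpha|x^c|+1$;
- $z_c$, equal to $R_{F^c}(x^c)$ plus the nonnegative constant that makes $\mathbf Ez_c=\mu_c$;
- $z'_c=R_{32C^c}(x^c)$, so that $\mathbf Ez'_c\le\mu_c+32$;
- $u_c=z_c+\mu_c$, so that $\mathbf E|u|=2|\mu|$.

A block $Q$ is *heavy* if $\bar u(Q)>h$, and a piece $P$ is *heavy* if $\bar u(P)>2h$. Otherwise they are *light*. The total rise is at most the sum of the rises over the blocks. By ($*$), the rise over a heavy block $Q$ is at most $\sum_{c\in Q}z'_c$.

Now let $Q$ be a light block. Let $\zeta_q$ be the sum of $z_c$ over its $q$th piece if that piece is light, and the sum of $z'_c$ otherwise. A run that enters this piece at or below a point $a\in Y_q$ leaves it at or below $a+\zeta_q$. For a heavy piece this follows from ($*$) and the coarse levels. For a light piece, the run from $a$ on the ladders $F^c$ stays in $[a,a+\zeta_q]\subseteq[a,a+2hL]\subseteq W_q$. All its levels are therefore present, and ($*$) applies again.

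Put $r=\lceil\bar z(Q)\rceil+1\le h+1$ and $\nu_q=(\zeta_q-rL)_+$. Suppose the run enters $Q$ at height $y$. Let $p_1,\dots,p_B$ be the run of $(0,\nu_1,\dots,\nu_{B-1})$ on $BL\cdot X$ from $y$. The points $a_q=p_q+rL(q-1)$ lie in $Y_q$ and satisfy
$$a_1\ge y,\qquad a_{q+1}\ge a_q+rL+\nu_q\ge a_q+\zeta_q.$$
So the run leaves $Q$ at or below $a_B+\zeta_B\le p_B+rBL+\nu_B$.

The numbers $r$ and $\nu_q$ depend on neither $X$ nor $y$. Averaged over $X$, the rise over $Q$ is thus at most
$$\beta\sum_q\nu_q+BL+rBL\ \le\ \sum_{c\in Q}z_c+3|Q|+\beta\sum_q\nu_q.$$
Let $I_c$ indicate that cell $c$ lies in a heavy block, and let $\nu$ be the sum of all $\nu_q$ over all light blocks. The expected total rise is at most
$$\sum_c\mathbf E\big[I_cz'_c+(1-I_c)z_c\big]+3b+\beta\,\mathbf E\nu.\tag{1}$$

Given $j$ and the other entries of $z$, the indicator $I_c$ is nondecreasing in $z_c$. Hence $\mathbf E[I_cz_c]\ge\mu_c\mathbf EI_c$. Also, $z'_c$ is independent of $I_c$, and $\sum_cI_c\le|u|/h$. So the first sum in (1) is at most
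$$|\mu|+32\sum_c\mathbf EI_c\le(1+64/h)|\mu|=(1+\theta/2)|\mu|.$$

It remains to bound $\nu$. Let $P$ be the $q$th piece of a light block $Q$. If $P$ is light, then $\nu_q$ is at most the term of $P$ in $\mathrm{Dev}_j(z)$. If $P$ is heavy, then $d=\bar u(P)-\bar u(Q)-1$ exceeds $h-1$. Given $j$ and $z$, the mean of $\nu_q$ is then at most
$$L(\bar u(P)+32)\le L(d+h+33)\le3Ld,$$
which is three times the term of $P$ in $\mathrm{Dev}_j(u)$. Since $j$ is independent of $z$ and $u$, Lemma 5 gives
$$\beta\,\mathbf E\nu\le\frac{4h\beta}N\big(\mathbf E|z|+3\mathbf E|u|\big)=\frac{28h\beta}N|\mu|\le\frac\theta2|\mu|.$$
Hence (1) is at most $(1+\theta)|\mu|+3b\le(1+\theta)\alpha|x|+5b$. □

The number of times we can apply THIN is limited by $\lg b$, which is proportional to the stretch of the guide. Lemma 4 gives a guide of stretch $O(\theta^{-2})$. We do better by using THIN to build its own guide.

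**Lemma 7** *There is a guide for $\theta$ with which $\lg b=O(\theta^{-2}\lg^6(2/\theta))$.*

**Proof:** Let $k=\lceil\lg(192h^2)\rceil=O(\lg(2/\theta))$. Lemma 4 gives a guide for the parameter $1/k$ whose length and stretch are $O(k^2)$. With this guide and parameter, THIN multiplies the length by $2^{O(k^4\lg k)}$.

Apply it $k$ times, starting from the ladder $(\mathbb Z)$ of length, width and stretch 1. The result $X$ has length $B=2^{O(k^6)}$, width $2^{-k}B$ and stretch $(1+1/k)^k<3$. So $X$ is a guide for $\theta$ with $N=O(\theta^{-2})$, and $\lg b=N\lg B$ is as claimed. □

These ladders can be drawn in $\tilde O(W)$ time, where $W=\sum_iw_i$. Indeed, THIN turns $W$ into $W'=b^2W/2$. Its $2b$ copies of $A$ have total size $2bW\le W'/2$. By induction, drawing the guide takes $\tilde O(B^2)$ time, and $B^2\le2W'$. Listing the new levels as in the width count takes $\tilde O(W')$ time. For length $O(n)$, all levels in a period are rationals of $O(\lg n)$ bits.

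**Theorem 8** *For each fixed $\gamma\in(0,1)$ there is $\kappa>0$ such that the following holds. Let $G$ be acyclic with nondecreasing arrival functions, let $1/n\le\varepsilon\le n-1$, and put*
$$a=\frac{\ln(1+\varepsilon)}{\ln n},\qquad S=n^{\kappa a^{2/3}/\lg^2(2/a)}.$$
*A randomized algorithm finds a feasible path in time $\tilde O((1+1/\varepsilon)\,mn/S)$. With probability at least $1-1/n^2$ this path is a $(1+\varepsilon)$-approximation. If $G$ is simple and $m\le n^{2-\gamma}$, the time is $\tilde O((1+1/\varepsilon)\,n^2/S)$.*

**Proof:** Let $C$ be a large constant depending on $\gamma$, and choose $a_0>0$ so that $Ca^{1/3}\lg^2(2/a)\le1$ for all $a\le a_0$. We may assume $a\le a_0$. Otherwise we lower $\varepsilon$ to $n^{a_0}-1$, which affects only the constants. Set
$$\frac1\theta=\left\lfloor\frac1{Ca^{1/3}\lg^2(2/a)}\right\rfloor,\qquad k=\left\lfloor\frac{a\ln n}{8\theta}\right\rfloor.$$
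Then $2^k\ge S/2$ for a suitable $\kappa$. Since $\theta\ge a$, the guide of Lemma 7 gives
$$k\lg b=O\big(a\ln n\cdot\theta^{-3}\lg^6(2/a)\big)=O(\ln n/C^3)\le\gamma\lg n.$$

Let $\ell_0$ be the least power of two with $\ell_0b^k\ge n$, so that $\ell_0\ge n^{1-\gamma}$. Apply THIN $k$ times to the ladder of length $\ell_0$ from Lemma 3. The result has length in $[n,2n)$ and stretch $(1+\theta)^k\le(1+\varepsilon)^{1/8}\le1+\varepsilon/8$. Its widths are
$$w_i=\frac{O(2^{-k}n\lg n)}{\min\{\mathrm{low}(i),\ell_0\}}.$$

If $LB=0$, Lemma 2 gives an optimal path. Otherwise, for each $V=2^iLB$ with $0\le i\le\lceil\lg n\rceil$, run LADDER-TEST with $\delta=\varepsilon/2$ on $\lceil2\lg n\rceil$ independent ladders. Output the cheapest path seen, including that of Lemma 2. One value of $V$ lies in $[OPT,2OPT)$, so Lemma 1 gives the stated ratio and probability.

Drawing the ladders takes $\tilde O(n^2/S)$ time, and $\sum_ew_{p(e)}=\tilde O(mn/S)$. If $G$ is simple and $m\le n^{2-\gamma}$, then
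$$\sum_{e=ij}\frac1{\min\{\mathrm{low}(p(e)),\ell_0\}}\le\sum_{e=ij}\frac2{j-i}+\frac m{\ell_0}=O(n\lg n),$$
which gives the second bound. □

For fixed $\varepsilon$ we have $S=2^{\Omega(\lg^{1/3}n/(\lg\lg n)^2)}$, and this absorbs the logarithmic factors.

### 3.3 Limits of the Speedup

A short adversary argument shows that Theorem 8 cannot be derandomized.

**Theorem 9** *For every even $N$ and every $r\ge1$, there is an acyclic multigraph with $n=N+1$ and $m=(r+1)N$ with the following property. Any deterministic $(1+\varepsilon)$-approximation algorithm that accesses the arrival functions only by evaluation makes at least $rN^2/(4(1+\varepsilon))$ evaluations in the worst case.*

**Proof:** The nodes are $s=0,1,\dots,N=t$. From $i-1$ to $i$ there is one edge of cost 1 and delay 1, and there are $r$ free edges of delay 2. Let $D=3N/2$, so every feasible path costs at least $N/2$. Suppose the algorithm makes $q$ evaluations on this instance.

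Call $(i,d)$ *blocked* if each free edge into $i$ is evaluated somewhere in $(d+i-2,\,d+i-1]$. For some $d\in\{1,\dots,N/2\}$, at most $2q/(rN)$ pairs $(i,d)$ are blocked. For each unblocked $i$, take a free edge that was not evaluated in this interval, and redefine its arrival time there to be $d+i$.

The functions remain nondecreasing, and the algorithm's output does not change. But now a path can reach each node $i$ by time $d+i$ while paying only at blocked pairs. Hence $N/2\le(1+\varepsilon)\cdot2q/(rN)$. □

Taking $r=1$ and subdividing edges gives $\Omega(n^2/(1+\varepsilon))$ for simple sparse graphs.

We now return to the size of $H$. Let $G_n$ have nodes $s=0,1,\dots,n=t$, with one edge of each cost $0,1,\dots,2n$ from $i-1$ to $i$, and let $V=2n$. A *$K$-unfolding* is a graph whose nodes are copies of nodes of $G_n$, with a single copy of $s$. Each of its edges is a copy of an edge of $G_n$ and joins copies of that edge's endpoints. Every path from $s$ to a copy of $t$ must cost at most $KV$.

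A random unfolding is *complete* if each fixed $s$-$t$ path of cost at most $V$ has a copy in it with probability at least $1/2$. For fixed $K>1$, our levels give a complete $K$-unfolding with $n^2/2^{\Omega(\lg^{1/3}n/(\lg\lg n)^2)}$ nodes: join consecutive levels $y,y'$ by every edge of cost at most $y'-y$.

**Theorem 10** *Fix $K\ge1$ and let $n=2^J$. If a complete random $K$-unfolding of $G_n$ always has at most $Z$ nodes, then $Z\ge n^2/2^{O(J^{4/5}\lg^2J)}$.*

**Proof:** We choose costs that fluctuate slightly at every scale, and show that almost every binary digit of the run is then nearly uniform. Assume $J$ is large, and put $\sigma=J^{-1/10}$ and $R=J^{1/5}$.

*The random costs.* Give each dyadic interval $Q$ of at least two stages an independent $\xi_Q$, uniform in $[-1,1]$. Starting with mass 1, let each $Q$ pass the fraction $(1+\sigma\xi_Q)/2$ of its mass to its left half and the rest to its right half. All fractions lie in $[1/4,3/4]$. This defines $x$ with $|x|=1$.

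The path with costs $\lceil nx_i\rceil$ costs at most $V$. So we can fix one unfolding that contains a copy of it with probability at least $1/2$. Delete the nodes that lie on no path from $s$ to a copy of $t$. Label each remaining node by $1/n$ times the largest cost of a path reaching it. Let $A_i\subseteq[0,2K]$ be the set of labels of the copies of $i$.

Let $(y_i)$ be the run of $x$ on these sets from 0, where we put $y_i=y_{i-1}+x_i$ if no level is high enough. Then $y_n\le2K+1$. By ($*$), with probability at least $1/2$ every $y_i$ lies in $A_i$.

Choose a stage $I$ with $\Pr[I=i\mid x]=x_i$. Then $I$ is uniform. Given $I$, the $\xi_Q$ are independent, with density $(1\pm\sigma\xi)/2$ when $I\in Q$. Let $U$ be independent and uniform in $[0,1)$, and put $Y=y_I+U$ and $Y_k=\lfloor2^kY\rfloor$.

Write $\mathcal H$ for entropy, and let $\eta_k=1-\mathcal H(Y_k\mid Y_{k-1},I,U)$. With $p=\Pr[y_I\in A_I]\ge1/2$, we have
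$$2J-\sum_{k=1}^J\eta_k\le\mathcal H(I,Y_J\mid U)\le p\lg Z+(1-p)\,2J+O(1).$$
It therefore suffices to show that $\sum_k\eta_k=O(J^{4/5}\lg^2J)$.

*Predicting the run.* Let $Q_0\supset\dots\supset Q_J=\{I\}$ be the dyadic intervals containing $I$. Let $M_j=x(Q_j)$, and let $Q'_j$ be the sibling of $Q_j$. Let $\rho(Q)\ge1$ be the gain of the run over $Q$ divided by $x(Q)$.

Given $x$, the sequence $\rho(Q_j)$ is a nonnegative martingale of mean at most $2K+1$. Put $\Delta_j=|\rho(Q_j)-\rho(Q_{j-1})|$ and $T=\sum_j\Delta_j$. Burkholder's inequality [3] states that the square root of the sum of squared increments of a martingale exceeds $\lambda$ with probability at most $O(1/\lambda)$ times the martingale's $L^1$ norm. By Cauchy–Schwarz,
$$\Pr[T>\lambda]=O(\sqrt J/\lambda).\tag{2}$$

Let $j^*\le j$ be the last index at which $Q_{j^*}$ is a right half, and put $\hat\rho_j=\rho(Q'_{j^*})$. If there is no such index, put $\hat\rho_j=1$. Define
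$$\hat Y_j=U+y_{\min Q_j-1}+\hat\rho_j\,x(Q_j\cap[1,I]),\qquad e_j=|Y-\hat Y_j|/M_j.$$

The set $Q_j\cap[1,I]$ is the disjoint union of $Q_J$ and some of the siblings $Q'_l$ with $l>j$. Such an interval of depth $l$ has mass at most $(3/4)^{l-j}M_j$. Also $|\rho(Q'_l)-\rho(Q_{l-1})|\le3\Delta_l$, because $\rho(Q_{l-1})$ is the mass-weighted average over its two halves. Hence, when $j^*$ exists,
$$e_j=O\Big(\sum_{l=j^*}^j\Delta_l+\sum_{l>j}(3/4)^{l-j}\Delta_l\Big).$$
With probability at least $1-1/J$, the sequence $(Q_j)$ has no $\lceil2\lg J\rceil$ consecutive left halves. The $e_j$ with $j\ge\lceil2\lg J\rceil$ then sum to $O(T\lg J)$. Integrating (2), we obtain
$$\mathbf E\sum_j\min\{1,Re_j/\sigma\}=O\big((R/\sigma)\sqrt J\lg^2J\big)=O(J^{4/5}\lg^2J).\tag{3}$$

*Matching digits with scales.* Let $j(k)$ be the least $j$ with $\sigma M_j2^k\le R$. Call $k$ *good* if $j(k)$ exists and $1\le j(k)<J$. In that case $R/4<\sigma M_{j(k)}2^k\le R$, so each $j$ serves at most two good values of $k$.

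Every other $k$ satisfies $k\le\lg(R/\sigma)$ or $k>-\lg M_{J-1}$. Given $I$, the quantity $\lg(2^{J-1}M_{J-1})$ is a sum of $J-1$ independent terms whose means and variances are $O(\sigma^2)$. So the expected number of $k\le J$ that are not good is
$$O(\lg J+\sigma^2J+\sigma\sqrt J)=O(J^{4/5}).\tag{4}$$

*The bias of a digit.* A bit that equals 1 with probability $q$ has entropy at least $1-|2q-1|$. Hence $\eta_k\le\mathbf E\chi_k(Y)$ for some function $\chi_k$, depending on $I$ and $U$, that is $+1$ on one half and $-1$ on the other half of each dyadic interval of length $2^{1-k}$. By (4), we need only consider good $k$.

Let $j=j(k)$. Given $x$ and $I$, the shift $U$ places $Y$ and $\hat Y_j$ in different dyadic intervals of length $2^{-k}$ with probability at most $\min\{1,2^kM_je_j\}\le\min\{1,Re_j/\sigma\}$. By (3), replacing $Y$ by $\hat Y_{j(k)}$ changes the expected sum by $O(J^{4/5}\lg^2J)$.

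Finally, fix $j$, and condition on $I$, $U$ and every $\xi_Q$ except $\xi=\xi_{Q_j}$. This determines whether $j(k)=j$. It also determines $M_j$, $\hat\rho_j$ and $y_{\min Q_j-1}$, since the run before $Q_j$ does not depend on $\xi$, and it determines $v=x(Q_{j+1}\cap[1,I])/M_{j+1}$.

Thus $\hat Y_j$ is affine in $\xi$. Its slope is $\hat\rho_j\sigma M_jv/2$ if $Q_{j+1}$ is a left half, and $\hat\rho_j\sigma M_j(1-v)/2$ otherwise. When $j(k)=j$ the slope is at least $2^{-k}R\tau_j/8$, where $\tau_j=\min\{v,1-v\}$. The density of $\xi$ has total variation $O(1)$, and $\chi_k$ has a primitive bounded by $2^{-k}$. Integration by parts bounds the conditional mean of $\chi_k(\hat Y_j)$ by $O(\min\{1,1/(R\tau_j)\})$.

Given $x$ and $Q_{j+1}$, the number $v$ is the distribution function of $I$ evaluated at $I$, and this distribution has atoms of size at most $(3/4)^{J-j-1}$. So $\Pr[\tau_j\le u]\le2u+(3/4)^{J-j-1}$, and
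$$\sum_j\mathbf E\min\{1,1/(R\tau_j)\}=O(J\lg R/R)=O(J^{4/5}\lg J).$$
Together with (3) and (4), this bounds $\sum_k\eta_k$ as required. □

We do not know where between $1/3$ and $4/5$ the true exponent lies. Theorem 10 does not rule out a polynomial saving by randomized algorithms that choose their levels after evaluating some delays. Our construction also relies on a topological order, and we leave graphs with cycles open.
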